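# The Price of Semantic Matching: Exact Limits With Jensen-Shannon Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain adaptation theory based on Jensen-Shannon divergence asks for one encoder whose class-conditional feature distributions agree across domains. We determine how much accuracy this costs when labels are noisy and the domains overlap. Suppose that, in every class, a fixed classifier has source-plus-target error at most $\beta$ and the input distributions differ by at least $J$ bits. For $J\geq\beta$ we give an exact formula for the worst-case error of the best matched encoder, over all numbers of classes. It lies between $\beta/(2J)$ and $\beta/J$, so a *large* shift is what guarantees cheap matching. It equals $(1+\beta)/2$ at $J=\beta$ and jumps to $1$ below that point. If a residual shift $\delta$ is tolerated, the price is $\min\{1,\beta/J,\beta+\beta^2/\delta\}$ up to an absolute constant. For sufficiently separated domains we also find the exact error-shift frontier in terms of $\mathcal H$-divergence. All upper bounds come from one fixed-point construction.

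## 1 Introduction

Many domain adaptation (DA) methods learn a feature $z=g(x)$ and align a source $\mathcal S$ with a target $\mathcal T$ class by class [4, 5]. Shui et al. [1] support this practice with a target risk bound containing the *semantic conditional shift* $D_{\rm JS}(\mathcal S(z|y)\|\mathcal T(z|y))$. Their Theorem 4 and their analysis of label re-weighting assume that this shift is zero. The same condition is known as generalized label shift [2].

These results say what a matched encoder provides, but not whether an accurate one exists. As noted in [2], a constant encoder is always matched, and so is the labeling function when there is no label noise. We ask about the cases in between:

> *If the two domains admit a good common classifier, how accurate can a shared encoder be once their semantic shift is removed?*

Knowing that the shift is small turns out to give no guarantee (Sec. 2.1). An encoder that is not told the domain can repair a difference between the domains' errors only by using other differences between their inputs. We quantify this exactly.

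**Theoretical Insights:** (I) We compute the worst-case price of exact matching from the joint error and the input Jensen-Shannon shift. It is discontinuous where the two are equal (Sec. 3.1). (II) We determine the tradeoff between error and residual shift, exactly for sufficiently separated domains and up to a constant in general (Sec. 3.2). (III) We deduce that the optimized bound of [1] has worst-case order $\min\{\beta^{2/3},\beta/J\}$ (Sec. 3.3).

**Practical Implications:** (I) A classifier and a weak class-conditional domain discriminator suffice to make the semantic shift exactly zero by post-processing (Sec. 4). (II) Freezing features after marginal matching can make accurate semantic matching impossible (Sec. 3.3.2).

Our results concern population distributions and true target labels. They describe what the best encoder can achieve, and the lower bounds apply even with perfect pseudo-labels.

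## 2 Semantic Matching based DA Theory

Let $\mathcal Y=\{1,\dots,K\}$ with $K\geq2$, and write $\mathcal S_y=\mathcal S(x|y)$ and $\mathcal T_y=\mathcal T(x|y)$. We measure $D_{\rm JS}$ in bits, so it lies in $[0,1]$.

Encoders may be stochastic, as in the appendix of [1]. An encoder followed by a classifier is a Markov kernel $k$ from $\mathcal X$ to $\mathcal Y$, which we call a *predictor*. The same $k$ is applied in both domains. Its class-wise errors and residual shift are

$$
e_{\mathcal S}(y)=1-(\mathcal S_yk)(y),\qquad e_{\mathcal T}(y)=1-(\mathcal T_yk)(y),\qquad D_y=D_{\rm JS}(\mathcal S_yk\,\|\,\mathcal T_yk).
$$

Their uniform averages over $y$ are $\bar e_{\mathcal S}$, $\bar e_{\mathcal T}$ and $\bar D$. A predictor is *matched* if every $D_y$ is zero.

It suffices to study predictors. Applying a classifier cannot increase the shift, and a predictor is itself an encoder with $\mathcal Z=\mathcal Y$. If all $\mathcal S_y,\mathcal T_y$ are atomless, each predictor has a deterministic version with the same $2K$ output distributions [15].

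For $0<\beta\leq1$ and $0\leq J\leq1$, call the pair of domains *$(\beta,J)$-admissible* if:

- **(A1)** some $h^\star:\mathcal X\to\mathcal Y$ satisfies $\mathcal S_y(h^\star\neq y)+\mathcal T_y(h^\star\neq y)\leq\beta$ for all $y$;
- **(A2)** $D_{\rm JS}(\mathcal S_y\|\mathcal T_y)\geq J$ for all $y$.

Condition (A1) is a class-wise form of the small joint risk assumption of [3]. The *price of semantic matching* at tolerance $\delta$ is

$$
\mathcal P_K(\beta,J,\delta)=\sup_{\text{admissible }(\mathcal S,\mathcal T)}\ \ \inf_{k:\ \max_yD_y\leq\delta}\ \ \max_y\,\max\{e_{\mathcal S}(y),e_{\mathcal T}(y)\}.
$$

Our upper bounds hold class by class, and hence for any label marginals. Our lower bounds hold already for the averages.

### 2.1 A Small Shift Need NOT Be Cheap to Remove

Take uniform labels in $\mathbb Z_K$ and any $0<\beta\leq1/2$. We write $\mathbf 1_x$ for a point mass at $x$.

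**Counterexample 1** Let $\mathcal X=\mathbb Z_K$, $\mathcal T_y=\mathbf 1_y$ and $\mathcal S_y=(1-\beta)\mathbf 1_y+\beta\mathbf 1_{y+1}$. The identity classifier has joint error $\beta$, and the semantic shift is at most $\beta$. Matching class $y$ forces $k(\cdot|y)=k(\cdot|y+1)$. Thus every matched predictor ignores its input and has error $1-1/K$, however small $\beta$ is.

**Counterexample 2** Append to each input a tag naming its domain. The semantic shift rises to its maximum, $1$. Output $x$ on a source input. On a target input, output $x+1$ with probability $\beta$ and $x$ otherwise. This predictor is matched and has error $\beta$.

The rest of the paper treats the overlapping domains between these extremes.

## 3 The Price of Semantic Matching and Theoretical Insights

Write $\mathrm{js}(p,q)=D_{\rm JS}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))$ and $\zeta(\kappa)=\mathrm{js}(0,\kappa)$. All proofs are in the Appendix.

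### 3.1 Upper and Lower Risk Bound

For $\beta\leq J$, define

$$
E(\beta,J)=\sup_{\kappa\in(0,1):\ \zeta(\kappa)<J}\frac{\beta-(1-\kappa)\lambda_\kappa}{\kappa},
\qquad\text{where}\quad \lambda_\kappa=\frac{J-\zeta(\kappa)}{1-\zeta(\kappa)}. \tag{1}
$$

This function satisfies

$$
\frac{\beta}{2J}\leq E(\beta,J)\leq\min\Big\{\frac\beta J,\ \frac{\beta}{2J}+\frac J2\Big\},\qquad E(\beta,\beta)=\frac{1+\beta}{2}. \tag{2}
$$

**Theorem 1 (Upper Bound).** *If $\beta\leq J$, every $(\beta,J)$-admissible pair has a matched predictor with*

$$e_{\mathcal S}(y)=e_{\mathcal T}(y)\leq E(\beta,J)\qquad\text{for all }y.$$

Matching imposes $K(K-1)$ linear constraints, yet the bound does not involve $K$.

**Theorem 2 (Lower Bound).** *The bound of Theorem 1 and its hypothesis are both sharp:*

$$
\lim_{K\to\infty}\mathcal P_K(\beta,J,0)=\begin{cases}E(\beta,J)&\text{if }J\geq\beta,\\ 1&\text{if }J<\beta.\end{cases}
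$$

For example, take $\beta=0.05$. An input shift of at least $0.05$ bits guarantees a matched predictor with accuracy $47.5\%$ in every class, for any number of classes. With a shift of at least $0.049$ bits, the best matched accuracy can be $O(1/K)$.

### 3.2 Tradeoff Between Error and Residual Shift

Training only penalizes the shift, so we next allow $\delta>0$. Here the exact answer is most naturally expressed through a domain discriminator:

- **(A2′)** for each $y$, some $d_y:\mathcal X\to\{0,1\}$ satisfies $\mathcal T_y(d_y=1)-\mathcal S_y(d_y=1)\geq\tau$.

This is a lower bound on the class-conditional $\mathcal H$-divergence, normalized to $[0,1]$. Since total variation dominates $D_{\rm JS}$, (A2) implies (A2′) with $\tau=J$. For $\theta\in[0,1]$, put

$$p_\theta=\theta\,\frac\beta\tau,\qquad q_\theta=\theta\,\frac\beta\tau+(1-\theta)\beta.$$

**Theorem 3 (Exact Frontier).** *Let $\beta\leq\tau\leq1$.*

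*(a) Under (A1) and (A2′), for every $\theta$ there is a predictor such that, for all $y$,*

$$
D_y\leq\mathrm{js}(p_\theta,q_\theta),\qquad e_{\mathcal S}(y)+e_{\mathcal T}(y)\leq p_\theta+q_\theta,\qquad \max\{e_{\mathcal S}(y),e_{\mathcal T}(y)\}\leq q_\theta .
$$

*(b) If $\beta/\tau\leq1-1/K$, there is a pair satisfying (A1) and (A2′) on which, for every $\theta$ and every predictor,*

$$
\bar D\leq\mathrm{js}(p_\theta,q_\theta)\quad\Longrightarrow\quad \bar e_{\mathcal T}\geq p_\theta\ \text{ and }\ \bar e_{\mathcal S}\geq q_\theta .
$$

A single pair of domains is therefore extremal at every tolerance. At $\theta=1$, the worst-case price of exact matching is precisely $\beta/\tau$.

The next result also covers domains that are too close for Theorems 1 and 3. Division by zero is read as $+\infty$.

**Theorem 4 (All Regimes).** *Let $\beta\leq1/2$ and $M(\delta)=\min\{1,\ \beta/J,\ \beta+\beta^2/\delta\}$. For all $K\geq2$, $J\in[0,1]$ and $\delta\geq0$,*

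$$\tfrac1{25}M(\delta)\leq\mathcal P_K(\beta,J,\delta)\leq M(\delta).$$

The classifier $h^\star$ alone guarantees residual shift $\beta$. Theorem 4 shows that any residual $\delta\gg\beta^2$ can be reached with small error, without assuming any separation. To guarantee small error at $\delta=O(\beta^2)$, one needs $J\gg\beta$.

### 3.3 Theoretical Applications

#### 3.3.1 Application I: The Best Value of the Jensen-Shannon Bound

Apart from the label marginal term, which no encoder changes, Eq. (4) of [1] has the form

$$
B(k)=\sum_y\mathcal S(y)\,e_{\mathcal S}(y)+\gamma\sqrt{\sum\nolimits_y\big(\mathcal S(y)+\mathcal T(y)\big)D_y}.
$$

We allow any fixed $\gamma>0$. (The value $1/\sqrt2$ stated in [1] for the zero-one loss must be enlarged, since two point masses can have risk gap $1$ and divergence $1$.)

**Corollary 1.** *For $\beta\leq1/2$, the supremum of $\inf_kB(k)$ over $(\beta,J)$-admissible pairs is*

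$$\Theta\big(\min\{\beta^{2/3},\ \beta/J\}\big),$$

*with constants depending only on $\gamma$. Moreover, as $\beta\to0$, there are $(\beta,0)$-admissible pairs on which the source Bayes classifier has zero target risk, while every predictor minimizing $B$ within a fixed factor has target risk $\Omega(\beta^{2/3})$.*

Using $h^\star$ as the encoder certifies only $O(\sqrt\beta)$, so optimizing the encoder improves the exponent. However, the same optimization can cause negative transfer far larger than $\beta$.

#### 3.3.2 Application II: The Order of the Principles

The guideline of [1] combines label shift correction, semantic matching and feature marginal matching. Assume $\mathcal S(y)>0$ for all $y$. Take the predictor of Theorem 1 and re-weight the source by $\mathcal T(y)/\mathcal S(y)$. The joint distributions of $(z,y)$ then coincide. Thus, when $J\geq\beta$, all marginal and conditional shifts between the re-weighted source and the target can vanish together at error at most $E(\beta,J)$.

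Matching marginals first can remove this possibility. In Counterexample 2, deleting the tag makes both feature marginals uniform and preserves the source Bayes risk. It therefore solves the domain adversarial objective [16] exactly, but it produces Counterexample 1. If these features are frozen, the price of semantic matching rises from $\beta$ to $1-1/K$.

## 4 Practical Principles for the Representation Learning

### 4.1 The Difficulty in Repairing One Class at a Time

Let $R_y=\{h^\star=y\}$, $a_y=\mathcal S_y(R_y^c)$ and $b_y=\mathcal T_y(R_y^c)$. To match class $y$, one would like each domain to imitate the mistakes of the other by changing some predictions inside $R_y$. But $R_y$ also contains misclassified inputs of other classes. Each repair changes the mistakes that those classes must imitate.

### 4.2 Redirecting Predictions

We perform all repairs at once. Let $\nu_{1,y}$ and $\nu_{2,y}$ be $\mathcal S_y$ and $\mathcal T_y$ conditioned on $R_y^c$, chosen arbitrarily if that set is null. Choose functions $\varphi_1,\varphi_2\geq0$ with $\varphi_0=1-\varphi_1-\varphi_2\geq0$. We seek a predictor satisfying

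$$
k(\cdot|x)=\varphi_0(x)\,\mathbf 1_y+\varphi_1(x)\,\nu_{1,y}k+\varphi_2(x)\,\nu_{2,y}k\qquad(x\in R_y). \tag{3}
$$

In words, it either keeps the label $y$, or answers as it would on a misclassified source or target example of class $y$.

**Lemma 1.** *Equation (3) has a solution. For each $y$, define distributions $Q_{\mathcal S},Q_{\mathcal T}$ on $\{0,1,2\}$ by*

$$
Q_{\mathcal S}(j)=\int_{R_y}\varphi_j\,d\mathcal S_y+a_y\mathbb 1\{j=1\},\qquad
Q_{\mathcal T}(j)=\int_{R_y}\varphi_j\,d\mathcal T_y+b_y\mathbb 1\{j=2\}.
$$

*Then $D_y\leq D_{\rm JS}(Q_{\mathcal S}\|Q_{\mathcal T})$, $e_{\mathcal S}(y)\leq1-Q_{\mathcal S}(0)$ and $e_{\mathcal T}(y)\leq1-Q_{\mathcal T}(0)$.*

The bounds for class $y$ depend only on the rates chosen inside $R_y$. This is why the number of classes disappears.

> **Practical Guideline** (Theorem 3 with $\theta=1$)
>
> **Rate Step.** Split $R_y$ into $U=R_y\cap\{d_y=1\}$ and $V=R_y\setminus U$. On $R_y$, set
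> $$\varphi_1=\frac{a_y\,\mathbb 1_U}{\mathcal T_y(U)-\mathcal S_y(U)},\qquad \varphi_2=\frac{b_y\,\mathbb 1_V}{\mathcal S_y(V)-\mathcal T_y(V)},$$
> with $0/0=0$.
>
> **Fixed-Point Step.** Solve the linear equations (3) for the $2K$ probability vectors $\nu_{j,y}k$.
>
> The result is matched, has error at most $\beta/\tau$, and reads only $h^\star(x)$ and the bit $d_{h^\star(x)}(x)$.

## 5 Related Work

The cost of *marginal* invariance is studied in [6, 7]. For class-conditional invariance, the closest work is [1, 2], which derives risk guarantees from matching. Tachet des Combes et al. [2] also observe that matching is free for noiseless labels, and they bound the residual shift by the errors and a re-weighted marginal divergence. Theorems 1 and 2 extend the noiseless observation to $\beta>0$ and locate where it fails.

Semantic matching of predictions is called equalized odds in fair classification. Hardt et al. [8] solve the binary problem with an observed group, and the idea of equalizing by randomly adding mistakes is theirs. Awasthi et al. [11] analyze that procedure with a corrupted group attribute. For a given multi-class distribution, [9, 13] characterize the optimal fair classifier through an optimization problem, and [12] studies an information-theoretic frontier. Hou and Zhang [10] show, for binary labels, that group-blind fairness becomes statistically expensive when the group is hard to predict. Their finding is the closest qualitative precedent for our dependence on $J$.

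To our knowledge, earlier work gives neither the exact worst-case price, the threshold $J=\beta$, nor the Jensen-Shannon tradeoff for a shared encoder.

## 6 Conclusion

The worst-case price of semantic matching is governed by the ratio of joint error to input shift. We computed it exactly for perfect matching and along the frontier of Theorem 3. In the remaining regimes with $\beta\leq1/2$, we determined it only up to a factor of $25$. How closely these limits can be approached without target labels depends on further assumptions and is left open.

## Appendix A: Information Theoretical Tools

We use the symmetry, joint convexity and data processing inequality of $D_{\rm JS}$. With $H_2$ the binary entropy in bits, put

$$o(s,t)=\frac{s+t}{2}\,H_2\Big(\frac{s}{s+t}\Big),\qquad o(0,0)=0.$$

For densities $s,t$ we have $1-D_{\rm JS}=\int o(s,t)$.

The function $o$ is symmetric, concave and homogeneous of degree one. It satisfies $o(s,s)=s$ and $o(s,t)\leq(s+t)/2$. It increases in each argument, strictly if the other is positive. Hence

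$$o(s,t)\geq\min(s,t),\quad\text{strictly if }0<\min(s,t)<\max(s,t). \tag{4}$$

In particular, $D_{\rm JS}$ is at most total variation.

For $\Delta=\int(s-t)^2/(s+t)$, Topsøe's inequalities [14] read

$$\frac{\Delta}{4\ln2}\leq D_{\rm JS}\leq\frac\Delta2. \tag{5}$$

The function $\zeta(\kappa)=1-o(1-\kappa,1)$ increases continuously and strictly from $0$ to $1$. From $o\leq(s+t)/2$ and (5),

$$\frac\kappa2\leq\zeta(\kappa)\leq\frac{\kappa}{2-\kappa}\leq\kappa. \tag{6}$$

**Proof of (2).** Let $F(\kappa)$ be the fraction in (1), and define $\kappa_J$ by $\zeta(\kappa_J)=J$. By (6), $\kappa_J\leq2J$. Letting $\kappa\uparrow\kappa_J$ gives

$$E(\beta,J)\geq\beta/\kappa_J\geq\beta/(2J). \tag{7}$$

Put $\tau_\kappa=\lambda_\kappa+(1-\lambda_\kappa)\kappa$. Then $\tau_\kappa\geq\max\{\kappa,J\}\geq\beta$, so

$$F(\kappa)=1-\frac{\tau_\kappa-\beta}{\kappa}\leq\frac{\beta}{\tau_\kappa}\leq\frac\beta J.$$

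We can also write

$$F(\kappa)=1-\frac{J-\beta}{\kappa}-(1-J)\,\frac{\kappa-\zeta(\kappa)}{\kappa(1-\zeta(\kappa))}.$$

By (6), the last fraction is at least $1/2$ and tends to $1/2$ as $\kappa\downarrow0$. Since $\kappa\leq2J$, we get $F\leq\beta/(2J)+J/2$. When $J=\beta$, this value is approached as $\kappa\downarrow0$. ∎

## Appendix B: The Fixed-Point Construction

**Proof of Lemma 1.** Let $\xi=(\xi_{j,y})$ be a family of $2K$ distributions on $\mathcal Y$. Define

$$k_\xi(\cdot|x)=\varphi_0(x)\mathbf 1_y+\varphi_1(x)\xi_{1,y}+\varphi_2(x)\xi_{2,y}\qquad(x\in R_y).$$

The map $\xi\mapsto(\nu_{j,y}k_\xi)_{j,y}$ is a continuous map of a product of simplices into itself. By Brouwer's theorem it has a fixed point $\xi$, and $k=k_\xi$ solves (3).

The part of $\mathcal S_y$ outside $R_y$ contributes $a_y\xi_{1,y}$ to $\mathcal S_yk$. Therefore

$$\mathcal S_yk=Q_{\mathcal S}(0)\mathbf 1_y+Q_{\mathcal S}(1)\xi_{1,y}+Q_{\mathcal S}(2)\xi_{2,y}.$$

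The same formula holds for $\mathcal T_yk$ with $Q_{\mathcal T}$. The error bounds follow at once. Both output distributions arise by applying one channel to $Q_{\mathcal S}$ and $Q_{\mathcal T}$, so data processing gives the bound on $D_y$. ∎

In the upper bound proofs below, we fix a class, drop its index and choose $\varphi_1,\varphi_2$ on $R=R_y$. Write $\epsilon=a+b\leq\beta$. If $\epsilon=0$, take $\varphi_1=\varphi_2=0$. We therefore assume $\epsilon>0$.

## Appendix C: Exact Matching

### C.1 Proof of Theorem 1

Let $s,t$ be densities of $\mathcal S_y,\mathcal T_y$, and put $\sigma=1-\int_R\min(s,t)$. By (4),

$$1-\sigma\leq\int_Ro(s,t)\leq1-J, \tag{8}$$

so $\sigma\geq J\geq\epsilon$. Consequently

$$\int_R(t-s)_+=\sigma-b\geq a,\qquad\int_R(s-t)_+=\sigma-a\geq b.$$

*Step 1: choosing the rates.* On $\{s\neq t\}$, let $\omega=\min(s,t)/|s-t|$. We redirect the points with smallest $\omega$ first, as in the Neyman-Pearson lemma.

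Choose a threshold $\omega_1\in[0,\infty)$ and a function $\varphi_1$ supported on $R\cap\{t>s\}$. On this set, let $\varphi_1=1$ where $\omega<\omega_1$ and $\varphi_1=0$ where $\omega>\omega_1$. Choose $\omega_1$ and the value of $\varphi_1$ in $[0,1]$ at the threshold so that $\int\varphi_1(t-s)=a$. Define $\omega_2,\varphi_2$ in the same way on $R\cap\{s>t\}$, with $\int\varphi_2(s-t)=b$.

Finite thresholds exist if $\sigma>\epsilon$, because the available masses then strictly exceed $a$ and $b$. If $\sigma=\epsilon$, equality holds throughout (8). By (4), $\omega=0$ almost everywhere on $R\cap\{s\neq t\}$, and we take $\omega_1=\omega_2=0$.

These choices give $Q_{\mathcal S}=Q_{\mathcal T}$. By Lemma 1, the class is matched and has error at most

$$\rho:=1-Q_{\mathcal S}(0)=\epsilon+m,\qquad m=\int(\varphi_1+\varphi_2)\min(s,t)\leq a\omega_1+b\omega_2.$$

Set $\kappa=1/(1+\omega_1+\omega_2)$. Then $\rho\leq\beta/\kappa$. If $\zeta(\kappa)\geq J$, then $\kappa\geq\kappa_J$ and (7) finishes the proof. From now on assume $\zeta(\kappa)<J$, so that $\kappa<1$.

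*Step 2: the redirected mass.* Put $\psi=o(1-\kappa,1)/(1-\kappa)$. Whenever $\omega\leq\omega_1+\omega_2$, we have $\min(s,t)\leq(1-\kappa)\max(s,t)$. Monotonicity and homogeneity of $o$ then give

$$o(s,t)\geq\psi\min(s,t). \tag{9}$$

Hence $\int(\varphi_1+\varphi_2)\,o(s,t)\geq\psi m$.

*Step 3: the retained mass.* Where $\varphi_0>0$, the point $(s,t)$ lies in the cone spanned by $(\omega_1,1+\omega_1)$ and $(1+\omega_2,\omega_2)$. The linear function

$$\ell(s,t)=\kappa(\omega_2s+\omega_1t)$$

equals $\min(s,t)$ at both generators. By (9), $o\geq\psi\ell$ at both generators. Concavity and homogeneity extend this inequality to the whole cone. Since $\int_R\varphi_0s=\int_R\varphi_0t=1-\rho$, we obtain

$$\int_R\varphi_0\,o(s,t)\geq\psi(1-\kappa)(1-\rho).$$

*Step 4: combining the estimates.* Add Steps 2 and 3 and use (8):

$$\rho-\epsilon+(1-\kappa)(1-\rho)\leq\frac{1-J}{\psi}=(1-\kappa)(1-\lambda_\kappa).$$

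This rearranges to $\kappa\rho\leq\epsilon-(1-\kappa)\lambda_\kappa$. Since $\epsilon\leq\beta$, we conclude that $\rho\leq E(\beta,J)$. ∎

### C.2 Proof of Theorem 2

Fix $\lambda\in[0,1]$ and $\kappa\in(0,1]$ with $\tau:=\lambda+(1-\lambda)\kappa\geq\beta$. Take distinct points $u_y,u'_y,v_y$ for each class and one common point $*$. Define

$$
\mathcal T_y=(1-\lambda)\mathbf 1_{u_y}+\lambda\mathbf 1_{u'_y},\qquad
\mathcal S_y=(1-\lambda)(1-\kappa)\mathbf 1_{u_y}+(\tau-\beta)\mathbf 1_{v_y}+\beta\mathbf 1_{*}.
$$

The classifier returning the index of a point, and any label at $*$, verifies (A1). The two distributions overlap only at $u_y$, so

$$D_{\rm JS}(\mathcal S_y\|\mathcal T_y)=\lambda+(1-\lambda)\zeta(\kappa).$$

Let $k$ be matched and put $f_y(x)=1-k(y|x)\in[0,1]$. The equality $e_{\mathcal T}(y)=e_{\mathcal S}(y)$ implies

$$(1-\lambda)\kappa f_y(u_y)+\lambda f_y(u'_y)\geq\beta f_y(*).$$

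The left side equals $\kappa e_{\mathcal T}(y)+(1-\kappa)\lambda f_y(u'_y)$. The average of $f_y(*)$ over $y$ is $1-1/K$. Hence

$$\bar e_{\mathcal T}\geq\frac{\beta-(1-\kappa)\lambda}{\kappa}-\frac{\beta}{\kappa K}. \tag{10}$$

If $J\geq\beta$, take any $\kappa$ allowed in (1) and $\lambda=\lambda_\kappa$. The input shift equals $J$, and $\tau\geq J\geq\beta$. Let $K\to\infty$ in (10), take the supremum over $\kappa$, and combine with Theorem 1.

If $J<\beta$, take $\lambda=J$ and $\kappa=(\beta-J)/(1-J)$. Then $\tau=\beta$ and the input shift is at least $J$. Now (10) reads $\bar e_{\mathcal T}\geq1-\beta/(\kappa K)$, which tends to $1$. ∎

## Appendix D: The Exact Frontier

### D.1 Proof of Theorem 3(a)

Let $U=R\cap\{d_y=1\}$ and $V=R\setminus U$, and now put $\sigma=1-\mathcal S_y(U)-\mathcal T_y(V)$. By (A2′), $\sigma\geq\tau\geq\epsilon$. Also

$$\mathcal T_y(U)-\mathcal S_y(U)=\sigma-b,\qquad\mathcal S_y(V)-\mathcal T_y(V)=\sigma-a.$$

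Put $c_1=a/(\sigma-b)$ and $c_2=b/(\sigma-a)$, with $0/0=0$. Since $\sigma\geq a+b$, both are at most $\epsilon/\sigma\leq1$. Define

$$w_1=c_1\mathcal T_y(U)=a+c_1\mathcal S_y(U),\qquad w_2=c_2\mathcal S_y(V)=b+c_2\mathcal T_y(V).$$

Then

$$w_1+w_2\leq\epsilon+\frac\epsilon\sigma(1-\sigma)=\frac\epsilon\sigma\leq\frac\beta\tau. \tag{11}$$

Write $p=p_\theta$, $q=q_\theta$ and $r=p/q$. We repair the two kinds of mistake until both have likelihood ratio $r$. The weighted harmonic mean

$$H(w,a)=\Big(\frac rw+\frac{1-r}{a}\Big)^{-1},\qquad H(0,0)=0,$$

is nondecreasing, concave and homogeneous of degree one, hence superadditive. Direct substitution gives $H(\beta/\tau,\beta)=q$. Put $n_1=H(w_1,a)$ and $n_2=H(w_2,b)$. By (11),

$$n_1+n_2\leq H(w_1+w_2,\epsilon)\leq q.$$

Take $\varphi_1=\theta_1c_1\mathbb 1_U$ and $\varphi_2=\theta_2c_2\mathbb 1_V$, where $\theta_j=rn_j/w_j\in[0,1]$ and $\theta_j=0$ if $w_j=0$. The definition of $H$ gives $(1-\theta_1)a=(1-r)n_1$. Therefore

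$$Q_{\mathcal T}(1)=\theta_1w_1=rn_1,\qquad Q_{\mathcal S}(1)=\theta_1w_1+(1-\theta_1)a=n_1.$$

Likewise $Q_{\mathcal S}(2)=rn_2$ and $Q_{\mathcal T}(2)=n_2$. By Lemma 1, each error is at most $n_1+n_2\leq q$. Their sum is at most $(1+r)q=p+q$.

Finally, $(Q_{\mathcal S},Q_{\mathcal T})$ is a convex combination of the three pairs

$$\big((1-q,q,0),(1-p,p,0)\big),\qquad\big((1-p,0,p),(1-q,0,q)\big),\qquad\big((1,0,0),(1,0,0)\big),$$

with weights $n_1/q$, $n_2/q$ and $1-(n_1+n_2)/q$. Joint convexity and symmetry give $D_y\leq\mathrm{js}(p,q)$. ∎

### D.2 Proof of Theorem 3(b)

Take uniform labels and, on $2K$ distinct points, define

$$
\mathcal T_y=\mathbf 1_{u_y},\qquad
\mathcal S_y=(1-\tau)\mathbf 1_{u_y}+(\tau-\beta)\mathbf 1_{v_y}+\frac{\beta}{K-1}\sum_{y'\neq y}\mathbf 1_{v_{y'}}. \tag{12}
$$

The index classifier verifies (A1), and $d_y=\mathbb 1\{x=u_y\}$ verifies (A2′). The input shift is $\zeta(\tau)$.

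By hypothesis $\beta/(K-1)\leq\tau-\beta$, so every source class gives each point $v_{y'}$ mass at most $\tau-\beta$. Thus $1-\bar e_{\mathcal S}\leq(1-\tau)(1-\bar e_{\mathcal T})+\tau-\beta$. Data processing and joint convexity also bound $\bar D$ from below. Together,

$$\bar e_{\mathcal S}\geq\beta+(1-\tau)\bar e_{\mathcal T},\qquad\bar D\geq\mathrm{js}(\bar e_{\mathcal T},\bar e_{\mathcal S}). \tag{13}$$

Note that $q_\theta=\beta+(1-\tau)p_\theta$. The function $\theta\mapsto\mathrm{js}(p_\theta,q_\theta)$ is convex, positive on $[0,1)$ and zero at $1$. It is therefore strictly decreasing.

Suppose $\bar e_{\mathcal T}<p_\theta$. Then $\bar e_{\mathcal T}=p_{\theta'}$ for some $\theta'<\theta$, and (13) gives $\bar e_{\mathcal S}\geq q_{\theta'}\geq p_{\theta'}$. Since $\mathrm{js}(p,\cdot)$ increases on $[p,1]$,

$$\bar D\geq\mathrm{js}(p_{\theta'},q_{\theta'})>\mathrm{js}(p_\theta,q_\theta),$$

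which is a contradiction. So $\bar e_{\mathcal T}\geq p_\theta$, and (13) yields $\bar e_{\mathcal S}\geq q_\theta$. ∎

## Appendix E: All Regimes and Their Consequence

### E.1 Proof of Theorem 4

*Upper bound.* A constant predictor gives the bound $1$. Theorem 1 and (2) give $\beta/J$ whenever this is at most $1$. It remains to treat the case $\eta:=\beta^2/(4\delta)\leq1$.

Put $c=\eta/\epsilon$ and $d=b-a$, and use the constant rates $\varphi_1=ca$ and $\varphi_2=cb$ on $R$. The distributions in Lemma 1 satisfy:

| $j$ | $Q_{\mathcal S}(j)-Q_{\mathcal T}(j)$ | $Q_{\mathcal S}(j)+Q_{\mathcal T}(j)$ |
|---|---|---|
| 0 | $(1-\eta)d$ | $(1-\eta)(2-\epsilon)\geq1-\eta$ |
| 1 | $a(1+cd)$ | $a(1+2c-\eta)\geq2ca$ |
| 2 | $-b(1-cd)$ | $b(1+2c-\eta)\geq2cb$ |

Therefore

$$
\Delta\leq(1-\eta)d^2+\frac{a(1+cd)^2+b(1-cd)^2}{2c}=\frac{\epsilon^2}{2\eta}-\frac{\eta d^2}{2}\leq\frac{\beta^2}{2\eta}.
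$$

By (5) and Lemma 1, $D_y\leq\beta^2/(4\eta)=\delta$. Both errors are at most $\beta+\eta\leq\beta+\beta^2/\delta$.

*Lower bound.* Use (12) with $\tau=\min\{1,2\max(J,\beta)\}$. Then $\beta/\tau\leq1/2\leq1-1/K$. Also $\zeta(\tau)\geq J$, by (6) and $\zeta(1)=1$, so the pair is admissible. Let $\bar D\leq\delta$.

If $\bar e_{\mathcal T}\geq\beta/(2\tau)$, then (13) gives

$$\bar e_{\mathcal S}\geq\frac{\beta}{2\tau}\geq\frac14\min\{1,\beta/J\}.$$

Otherwise, (13) gives $\bar e_{\mathcal S}-\bar e_{\mathcal T}\geq\beta/2$. By (5) and $4\ln2<3$,

$$\delta\geq\frac{(\bar e_{\mathcal S}-\bar e_{\mathcal T})^2}{3(\bar e_{\mathcal S}+\bar e_{\mathcal T})}\geq\frac{\beta^2}{24\,\bar e_{\mathcal S}}.$$

Since also $\bar e_{\mathcal S}\geq\beta$, we get $25\,\bar e_{\mathcal S}\geq\beta+\beta^2/\delta$. In both cases $\bar e_{\mathcal S}\geq M(\delta)/25$. ∎

### E.2 Proof of Corollary 1

Theorem 4 with $\delta=0$ gives $\inf B\leq\beta/J$. With $\delta=\beta^{4/3}$ it gives $\inf B\leq(2+\sqrt2\,\gamma)\beta^{2/3}$.

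The lower bound instance of E.1 does not depend on $\delta$. On it, every predictor satisfies

$$B=\bar e_{\mathcal S}+\gamma\sqrt{2\bar D}\geq\tfrac1{25}M(\bar D)+\gamma\sqrt{2\bar D}.$$

If $\bar D\geq\beta^{4/3}$, the second term is at least $\gamma\beta^{2/3}$. Otherwise $M(\bar D)\geq\min\{\beta^{2/3},\beta/J\}$. This proves the first claim.

For the second claim, use (12) with $\tau=2\beta<1$. Each $u_y$ carries source mass from class $y$ only, so the source Bayes classifier has zero target risk. A predictor minimizing $B$ within a fixed factor has $\bar D=O(\beta^{4/3})$.

If $\bar e_{\mathcal T}\geq1/4$, we are done. Otherwise (13) gives $\bar e_{\mathcal S}\geq\bar e_{\mathcal T}+\beta/2$, and (5) yields

$$\bar D\geq\mathrm{js}\big(\bar e_{\mathcal T},\,\bar e_{\mathcal T}+\beta/2\big)\geq\frac{\beta^2}{12\,(2\bar e_{\mathcal T}+\beta/2)}.$$

Hence $2\bar e_{\mathcal T}+\beta/2=\Omega(\beta^{2/3})$, and so $\bar e_{\mathcal T}=\Omega(\beta^{2/3})$ as $\beta\to0$. ∎
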